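# A short proof of likelihood concentration in the Caron–Fox model under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naulet, Rousseau and Caron studied the maximum likelihood estimator of the Caron–Fox model for an arbitrary sequence of sparse multigraphs satisfying two conditions on the degrees. We give a short, elementary proof of their theorem on the existence, uniqueness and consistency of this estimator and on the concentration of the likelihood. Their criterion lies below the explicit log-likelihood of a Poisson number of i.i.d. degrees, and the two functions agree at the maximizer of the latter. The theorem then follows by concavity in two variables. We also show that the concentration radius originally stated for the size parameter is too small by one logarithmic factor, and we obtain the optimal radius.

## 1. Introduction

Caron and Fox [2] construct sparse random multigraphs from a generalized gamma process. Their model has a sparsity parameter $\sigma$, a tilting parameter $\tau$ and a size parameter $s$. Since an observed network need not come from this model, one would like to know what the fitted parameters measure when the model is wrong.

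Naulet, Rousseau and Caron answer this question in [6, Theorem 1], on which their Bernstein–von Mises theorem is built. Analogous questions have been studied for Ewens–Pitman partitions [1, 4, 5]. There the log-likelihood is explicit, and concave in the discount parameter. The criterion $\mathcal Q_t$ of [6] is harder to handle because it involves an implicitly defined saddlepoint.

The only earlier proof we know is that of [6, Sections 5.2 and S2], which takes eight lemmas. It uses the saddlepoint to define new coordinates, performs three nested maximizations, and treats four ranges of $\sigma$ separately. It then differentiates the implicit maximizers and inverts the change of coordinates locally.

Our aim is to give a proof that needs none of these steps. The criterion is a minimum over an auxiliary variable, so any choice of this variable gives an upper bound. One explicit choice gives, up to a constant, the log-likelihood of a Poisson number of i.i.d. degrees. This bound is exact at its own maximizer. Existence, uniqueness and concentration therefore pass from the bound to $\mathcal Q_t$ with no error term.

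The degree law that appears is the extended negative binomial distribution of Engen [3]. The corresponding Poisson model is the generalized negative binomial process, whose factorized likelihood is given by Zhou, Favaro and Walker [7, Section 3]. From [6] we borrow the ratio $\varepsilon=\tau/z$ and the function $f$ below, both used there at the saddlepoint. We also borrow the observation that the logarithms of the degrees have a bounded average. No result of these papers is assumed in the proofs.

Section 2 states the results. Section 3 derives them from one lemma on the i.i.d. likelihood, which is proved in Section 4. All references to statements of [6], including the correction below, concern its arXiv version of July 2021.

**Notations.** Let $(\mathcal G_t)$ be a deterministic family of multigraphs without isolated nodes. The graph $\mathcal G_t$ has $N$ nodes, with degrees $d_1,\dots,d_N\ge1$, and we put
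$$D=\sum_{i=1}^N d_i,\qquad w=\sqrt{2D}.$$
In [6], $N$ and $D$ are written $N_t$ and $D_t^\star$. We usually omit the index $t$. As in [6], we work in the regime $N\to\infty$, and assertions are understood for $t$ large enough. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\sim y$ for $x/y\to1$. Constants never depend on $t$.

## 2. Main results

The parameter is $\phi=(\sigma,\tau,s)\in\mathcal S=(-\infty,1)\times(0,\infty)^2$. Set
$$\mathcal C(\sigma)=\sum_{i=1}^N\sum_{k=1}^{d_i-1}\log(k-\sigma),\qquad \psi(\sigma,\tau;z)=\int_\tau^z y^{\sigma-1}\,dy .$$
Up to an additive constant, the log-likelihood $L_t$ considered in [6, Equation (3)] is given by
$$e^{L_t(\phi)}=s^Ne^{\mathcal C(\sigma)}\int_{\mathbb R_+^2}e^{-(x+y)^2}\,\frac{x^{D-\sigma N-1}e^{-\tau x}}{\Gamma(D-\sigma N)}\,G_\phi(dy)\,dx, \tag{1}$$
where the law $G_\phi$ has Laplace transform $\xi\mapsto e^{-s\psi(\sigma,\tau;\tau+\xi)}$.

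### 2.1. The MLE and concentration of the likelihood

For $z>0$ define
$$F(\phi,z)=N\log s+\mathcal C(\sigma)+\frac{(z-\tau)^2}{4}-(D-\sigma N)\log z-s\psi(\sigma,\tau;z)-\frac{\log2}{2}.$$
Since $\sigma<1$ and $D\ge N$, the derivative
$$\partial_zF(\phi,z)=\frac{z-\tau}{2}-\frac{D-\sigma N}{z}-sz^{\sigma-1} \tag{2}$$
is strictly increasing in $z$, is negative for $z\le\tau$, and tends to $+\infty$. It therefore has a unique zero $\zeta(\phi)>\tau$. The criterion of [6, Equations (5)–(6)] is
$$\mathcal Q_t(\phi)=F(\phi,\zeta(\phi))=\min_{z>0}F(\phi,z). \tag{3}$$
Following [6], we call its maximizer the MLE.

If some degree exceeds $1$, there is a unique $\hat\alpha\in(0,1)$ such that
$$\sum_{i=1}^N\sum_{k=1}^{d_i-1}\frac{\hat\alpha}{k-\hat\alpha}=N. \tag{4}$$
Our hypothesis is Assumption 1 of [6].

**Assumption 1.** Some degree exceeds $1$, and there are $\alpha_0\in(0,1)$ and $\tau_*>0$ such that
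$$w\Big(\frac{\alpha_0N}{D}\Big)^{1/(1-\alpha_0)}\to\tau_*,\qquad (\hat\alpha-\alpha_0)\log N\to0 .$$

Put $s_*=\tau_*^{1-\alpha_0}w/2$. The first condition gives
$$\alpha_0N\sim s_*w^{\alpha_0},\qquad N\asymp w^{1+\alpha_0},\qquad N/D\asymp w^{\alpha_0-1},\qquad \log N\asymp\log D. \tag{5}$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $r=\sqrt{(\log D)/N}$.*

1. *The function $\mathcal Q_t$ has a unique maximizer $\hat\phi=(\hat\sigma,\hat\tau,\hat s)$ on $\mathcal S$.*

2. *For each $K>0$ there is $K'>0$ such that $\mathcal Q_t(\phi)-\sup\mathcal Q_t\le-K\log D$ whenever $\phi\in\mathcal S$ satisfies at least one of*
$$\begin{aligned}
&\text{(a)}\quad |\sigma-\hat\sigma|>K'r, &&\text{(b)}\quad |\tau-\hat\tau|>K'\sqrt{(\log D)/D^{1/2}},\\
&\text{(c)}\quad \Big|\frac{s\,w^{\sigma}}{\hat s\,w^{\hat\sigma}}-1\Big|>K'r,\qquad &&\text{(d)}\quad \Big|\frac s{\hat s}-1\Big|>K'r\log D .
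\end{aligned}$$

3. *We have $(\hat\sigma-\alpha_0)\log D\to0$, $\hat\tau\to\tau_*$ and $\hat s/s_*\to1$.*

The proof is in Section 3.2. Parts 1, 2(a), 2(b) and 3 are as stated in [6, Theorem 1]. In place of (c) and (d), that statement has the condition $|s/\hat s-1|>K'r$. This clause cannot be kept: it fails for every family of graphs satisfying Assumption 1.

**Proposition 1.** *Suppose that Assumption 1 holds, and let $0<\eta_t=o(1/\log D)$. There are parameters $\phi_t=(\hat\sigma+\eta_t,\hat\tau,s_t)$ such that*
$$\sup\mathcal Q_t-\mathcal Q_t(\phi_t)\le CN\eta_t^2,\qquad \Big|\frac{s_t}{\hat s}-1\Big|\sim\frac{\eta_t\log D}{2},$$
*where the constant $C$ does not depend on $(\eta_t)$.*

The proof is in Section 3.3. With $\eta_t=N^{-1/2}$, the loss in $\mathcal Q_t$ stays bounded while $|s_t/\hat s-1|/r\to\infty$, which contradicts the original clause. With $\eta_t=cr$ and $Cc^2<K$, we see that the radius in (d) has the optimal order. Thus the radius $r$ is correct for $sw^\sigma$, and an error in $\sigma$ is multiplied by $\log w$ on passing to $s$. This agrees with the logarithmic factors attached to $s$ in Theorems 2 and 4 of [6].

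### 2.2. The exact likelihood

The following consequence is not needed for Theorem 1. Section 3.4 proves it without the contour integration used in [6] to compare $L_t$ with $\mathcal Q_t$.

**Corollary 1.** *Under Assumption 1, part 2 of Theorem 1 also holds with $L_t$ in place of $\mathcal Q_t$, with the same $\hat\phi$.*

## 3. Proofs of the main results

### 3.1. Decomposition of the criterion

For $\sigma<1$ and $0<\varepsilon<1$, let
$$f(\sigma,\varepsilon)=\int_\varepsilon^1y^{\sigma-1}\,dy,\qquad p_j(\sigma,\varepsilon)=\frac{(1-\varepsilon)^j}{j!\,f(\sigma,\varepsilon)}\prod_{k=1}^{j-1}(k-\sigma),\quad j\ge1 .$$
Integrating the binomial series of $(1-x)^{\sigma-1}$ over $[0,1-\varepsilon]$ shows that $\sum_jp_j=1$. This is Engen's distribution. Under it, the log-likelihood of the degrees is
$$\ell(\sigma,\varepsilon)=\sum_{i=1}^N\log p_{d_i}(\sigma,\varepsilon)=\mathcal C(\sigma)+D\log(1-\varepsilon)-N\log f(\sigma,\varepsilon)-\sum_{i=1}^N\log d_i!. \tag{6}$$

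For $z>\tau$, put $\varepsilon=\tau/z$ and $m=s\psi(\sigma,\tau;z)=sz^\sigma f(\sigma,\varepsilon)$. Substituting $sz^\sigma=m/f(\sigma,\varepsilon)$ and $z=(z-\tau)/(1-\varepsilon)$ in the definition of $F$ gives
$$F(\phi,z)=\Big[\frac{(z-\tau)^2}{4}-D\log(z-\tau)\Big]+\big[N\log m-m\big]+\ell(\sigma,\varepsilon)+\kappa, \tag{7}$$
where $\kappa=\sum_i\log d_i!-\frac12\log2$.

The first bracket is stationary at $z-\tau=w$, which suggests the choice $z=\tau+w$. With this choice, $\phi\mapsto(\sigma,\varepsilon,m)$ is a bijection from $\mathcal S$ onto $(-\infty,1)\times(0,1)\times(0,\infty)$. Its inverse is given by
$$\tau=\frac{w\varepsilon}{1-\varepsilon},\qquad s\,w^\sigma=\frac{m(1-\varepsilon)^\sigma}{f(\sigma,\varepsilon)}. \tag{8}$$

We need the following facts about $\ell$, proved in Section 4.

**Lemma 1.** *Under Assumption 1, $\ell$ has a unique maximizer $(\hat\sigma,\hat\varepsilon)$ on $(-\infty,1)\times(0,1)$. For fixed $M>0$, let $E_M$ be the ellipse*
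$$N(\sigma-\hat\sigma)^2+w(\varepsilon/\hat\varepsilon-1)^2\le M\log D .$$
*Uniformly on $E_M$, and in particular at its centre,*
$$(\sigma-\alpha_0)\log D\to0,\qquad w\varepsilon\to\tau_*,\qquad \frac{N\varepsilon^\sigma}{w}\to\frac{\tau_*}{2\alpha_0}. \tag{9}$$
*For each $K>0$ there is $M$ such that $\max\ell-\ell\ge K\log D$ outside $E_M$.*

### 3.2. Proof of Theorem 1

*Part 1.* Let $P(\phi)=F(\phi,\tau+w)$, so that $\mathcal Q_t\le P$ by (3). In the coordinates (8), $P$ equals $N\log m-m+\ell(\sigma,\varepsilon)$ plus a constant. By Lemma 1 it has a unique maximizer $\hat\phi$, with coordinates $(\hat\sigma,\hat\varepsilon,N)$.

Now fix $\phi=\hat\phi$ and differentiate (7) in $z$ at $z=\hat\tau+w$. There the quantities $z-\tau$, $m$ and $\varepsilon$ equal $w$, $N$ and $\hat\varepsilon$. Each of these is a stationary point of the corresponding term of (7), so $\partial_zF(\hat\phi,\hat\tau+w)=0$. Hence
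$$\zeta(\hat\phi)=\hat\tau+w,\qquad \mathcal Q_t(\hat\phi)=P(\hat\phi). \tag{10}$$
For every $\phi\in\mathcal S$ it follows that
$$\mathcal Q_t(\hat\phi)-\mathcal Q_t(\phi)\ \ge\ P(\hat\phi)-P(\phi)=N\Big(\frac mN-1-\log\frac mN\Big)+\big(\max\ell-\ell(\sigma,\varepsilon)\big). \tag{11}$$
Both terms on the right are nonnegative, and they vanish together only at $\hat\phi$. So $\hat\phi$ is the unique maximizer of $\mathcal Q_t$.

*Part 3.* The limit for $\hat\sigma$ is in (9). For $\sigma>0$ we have $f(\sigma,\varepsilon)=(1-\varepsilon^\sigma)/\sigma$. Thus (8), (9) and (5) give
$$\hat\tau\sim w\hat\varepsilon\to\tau_*,\qquad \hat s\sim\hat\sigma Nw^{-\hat\sigma}\sim\alpha_0Nw^{-\alpha_0}\sim s_* .$$

*Part 2.* Suppose that $\mathcal Q_t(\hat\phi)-\mathcal Q_t(\phi)<K\log D$. Both terms on the right of (11) are then less than $K\log D$. For the first term, note that $r\to0$ and $x-1-\log x\ge\frac18\min\{(x-1)^2,1\}$ for $x>0$. For the second, Lemma 1 gives $(\sigma,\varepsilon)\in E_M$. Therefore, with constants depending on $K$ but not on $\phi$,
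$$|m/N-1|\lesssim r,\qquad|\sigma-\hat\sigma|\lesssim r,\qquad|\varepsilon/\hat\varepsilon-1|\lesssim\sqrt{(\log D)/w}.$$
By (8) and (9),
$$|\tau-\hat\tau|=\frac{w|\varepsilon-\hat\varepsilon|}{(1-\varepsilon)(1-\hat\varepsilon)}\lesssim\sqrt{(\log D)/w}.$$

For the size parameter, (8) reads
$$\log\frac{sw^\sigma}{m}=\log\sigma+\sigma\log(1-\varepsilon)-\log(1-\varepsilon^\sigma).$$
On the convex set $E_M$, the right side has derivative $O(1)$ in $\sigma$ and $O(\varepsilon^\sigma)=O(w/N)$ in $\log\varepsilon$, by (9). Since $w\le N$,
$$\Big|\log\frac{s\,w^\sigma}{\hat s\,w^{\hat\sigma}}\Big|\lesssim r+\frac wN\sqrt{\frac{\log D}{w}}\le 2r .$$
Consequently $|\log(s/\hat s)|\lesssim r+|\sigma-\hat\sigma|\log w\lesssim r\log D$, and $r\log D\to0$. For $K'$ large enough, none of (a)–(d) can hold. ∎

### 3.3. Proof of Proposition 1

Let $\hat z=\hat\tau+w$, and let $\sigma$ range over a fixed compact neighbourhood of $\alpha_0$ in $(0,1)$. By (2) and $w^2=2D$, the equation $\partial_zF((\sigma,\hat\tau,s),\hat z)=0$ is equivalent to
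$$s=s(\sigma):=(\sigma N+\hat\tau w/2)\,\hat z^{-\sigma}.$$
Hence $s(\hat\sigma)=\hat s$ by (10). Moreover $\mathcal Q_t=P$ along the curve $(\sigma,\hat\tau,s(\sigma))$, so (11) is an equality there.

On this curve $\varepsilon=\hat\varepsilon$ and $m=m(\sigma)=(\sigma N+\hat\tau w/2)f(\sigma,\hat\varepsilon)$. We have $f(\sigma,\hat\varepsilon)\asymp1$, and differentiation under the integral shows that $\partial_\sigma f$ and $\partial_\sigma^2f$ are bounded. Also $|\mathcal C''(\sigma)|\le N\sum_{k\ge1}(k-\sigma)^{-2}$. Thus $|m'(\sigma)|\lesssim N$ and $|\partial_\sigma^2\ell(\sigma,\hat\varepsilon)|\lesssim N$.

Take $s_t=s(\hat\sigma+\eta_t)$. Since $m(\hat\sigma)=N$ and $\partial_\sigma\ell(\hat\sigma,\hat\varepsilon)=0$, Taylor's formula bounds the right side of (11) by $CN\eta_t^2$. Finally,
$$(\log s)'(\sigma)=\frac{N}{\sigma N+\hat\tau w/2}-\log\hat z=-\frac{\log D}{2}+O(1).$$
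So $\log(s_t/\hat s)\sim-\frac12\eta_t\log D\to0$, which gives the second assertion. ∎

### 3.4. Proof of Corollary 1

Write $\zeta=\zeta(\phi)$ and $v=\zeta-\tau$. In (1), apply the identity $-T^2=v^2/4-vT-(T-v/2)^2$ with $T=x+y$, and absorb $e^{-vT}$ into the two measures. This gives
$$L_t(\phi)=\mathcal Q_t(\phi)+\tfrac12\log2+\log\mathbb E\,e^{-(X+Y-v/2)^2}.$$
Here $X$ is gamma distributed with shape $D-\sigma N$ and rate $\zeta$, and $Y$ is independent of $X$ with law $G_{(\sigma,\zeta,s)}$. By (2),
$$\mathbb E(X+Y)=\frac{D-\sigma N}{\zeta}+s\zeta^{\sigma-1}=\frac v2 .$$
For $\sigma\ge0$ we also have
$$\operatorname{Var}(X+Y)=\frac{D-\sigma N}{\zeta^2}+(1-\sigma)s\zeta^{\sigma-2}\le\frac v{2\zeta}\le\frac12 .$$
The logarithm of the expectation is always at most $0$. By Jensen's inequality it is at least $-\frac12$ at $\hat\phi$. Hence
$$L_t(\phi)-\sup L_t\le\mathcal Q_t(\phi)-\mathcal Q_t(\hat\phi)+\tfrac12\qquad\text{for all }\phi\in\mathcal S,$$
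and it remains to apply Theorem 1 with $K+1$ in place of $K$. ∎

## 4. The likelihood of the degrees: auxiliary results

For $0<\sigma<1$, formula (6) extends continuously to $\varepsilon=0$, with value
$$\ell_0(\sigma)=\mathcal C(\sigma)+N\log\sigma-\sum_{i=1}^N\log d_i! .$$
Using (4) and the concavity of $\mathcal C$, we have for $0<\sigma<1$
$$\ell(\sigma,\varepsilon)=\ell_0(\sigma)+D\log(1-\varepsilon)-N\log(1-\varepsilon^\sigma),\qquad \ell_0'(\hat\alpha)=0,\qquad \ell_0''\le-N. \tag{12}$$
Fix $0<a<\alpha_0<b<1$ and put $\delta=\frac14\min(\alpha_0-a,\,b-\alpha_0)^2$.

### 4.1. Localization

**Lemma 2.** *Under Assumption 1, there is a constant $B$ such that $\ell<\ell_0(\hat\alpha)-\delta N$ outside the rectangle $R=[a,b]\times(0,BN/D]$.*

*Proof.* Suppose that $\ell(\sigma,\varepsilon)\ge\ell_0(\hat\alpha)-\delta N$, and let $S=\sum_i\log d_i$. Since $\log j\le\sum_{k<j}(k-\hat\alpha)^{-1}$, equation (4) gives $S\le N/\hat\alpha$. Since $\log(1-\hat\alpha/k)\ge-\hat\alpha/(k-\hat\alpha)$, it also gives
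$$\ell_0(\hat\alpha)=N\log\hat\alpha-S+\sum_{i=1}^N\sum_{k=1}^{d_i-1}\log\Big(1-\frac{\hat\alpha}k\Big)\ge N\log\hat\alpha-S-N .$$
So there is a constant $A$ such that $S\le AN$ and $\ell(\sigma,\varepsilon)\ge-AN$.

We first bound $\varepsilon$. With $\lambda=(1-\sigma)(1-\varepsilon)>0$, we have for all $k\ge1$
$$\frac\lambda{2k}\le\frac{p_{k+1}}{p_k}=\frac{(k-1)(1-\varepsilon)+\lambda}{k+1}\le\exp\Big(-\varepsilon+\frac\lambda{k+1}\Big).$$
The lower bound and $p_{j+1}\le1$ give $p_j\le2j/\lambda$. The upper bound and $p_1\le1$ give $p_j\le j^\lambda e^{-\varepsilon(j-1)}$. Taking logarithms and summing over the nodes, we obtain
$$-AN\le AN+N\log(2/\lambda),\qquad -AN\le\lambda AN-\varepsilon(D-N).$$
The first inequality gives $\lambda\le2e^{2A}$. As $N=o(D)$, the second then gives $\varepsilon\le BN/D$ with $B=2A(1+2e^{2A})$.

We now bound $\sigma$. For this $\varepsilon$, let $g(x)=\ell(x,\varepsilon)-D\log(1-\varepsilon)$. It is concave on $(-\infty,1)$, because $\mathcal C$ is concave and $\log f(\cdot,\varepsilon)$ is convex by Hölder's inequality. The set $\{g\ge\ell_0(\hat\alpha)-\delta N\}$ is therefore an interval. It contains $\sigma$ by hypothesis and $\hat\alpha$ by (12). It contains neither $a$ nor $b$, since for $x\in\{a,b\}$, (12) and $\varepsilon\le BN/D$ give
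$$g(x)\le\ell_0(\hat\alpha)-\tfrac12N(x-\hat\alpha)^2+o(N)<\ell_0(\hat\alpha)-\delta N .$$
As $\hat\alpha\in(a,b)$, we conclude that $\sigma\in(a,b)$. ∎

### 4.2. Proof of Lemma 1

*Concavity.* At a point $(\sigma,\varepsilon)\in R$, the second derivative of $-\log(1-\varepsilon^\sigma)$ in the direction $(x,\varepsilon y)$ is
$$\frac{\varepsilon^\sigma}{1-\varepsilon^\sigma}\Big[\frac{(x\log\varepsilon+\sigma y)^2}{1-\varepsilon^\sigma}+2xy-\sigma y^2\Big].$$
In the bracket, the coefficients of $y^2$, $xy$ and $x^2$ are respectively $-\sigma(1-\sigma)+o(1)$, $O(|\log\varepsilon|)$ and $O(\log^2\varepsilon)$, uniformly on $R$. By Young's inequality the bracket is at most
$$-\tfrac12a(1-b)\,y^2+O(x^2\log^2\varepsilon).$$
Now $\varepsilon^\sigma\log^2\varepsilon\to0$ uniformly on $R$, while $\ell_0''\le-N$ and $D\log(1-\varepsilon)$ is concave. Hence (12) gives a constant $c>0$ such that, on $R$,
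$$\frac{d^2}{du^2}\Big|_{u=0}\ell(\sigma+ux,\varepsilon+u\varepsilon y)\le-cN(x^2+\varepsilon^\sigma y^2). \tag{13}$$
In particular, $\ell$ is strictly concave on $R$.

*Existence and uniqueness.* The function $\ell$ is continuous on the compact closure of $R$, and is at most $\ell_0(\hat\alpha)$ on the side $\varepsilon=0$. For fixed $t$, (12) gives
$$\ell(\hat\alpha,\varepsilon)-\ell_0(\hat\alpha)\sim N\varepsilon^{\hat\alpha}>0\qquad\text{as }\varepsilon\downarrow0 .$$
So the maximum over the closure exceeds $\ell_0(\hat\alpha)$ and is attained at some $(\hat\sigma,\hat\varepsilon)\in R$. By Lemma 2 and strict concavity, this is the unique global maximizer.

*Limits.* The gradient of $\ell$ vanishes at the maximizer. By (12), this means
$$\frac{\ell_0'(\hat\sigma)}N=\frac{\hat\varepsilon^{\hat\sigma}\log(1/\hat\varepsilon)}{1-\hat\varepsilon^{\hat\sigma}},\qquad \hat\varepsilon^{\,1-\hat\sigma}=\frac{\hat\sigma N}{D}\cdot\frac{1-\hat\varepsilon}{1-\hat\varepsilon^{\hat\sigma}} .$$
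Since $(\hat\sigma,\hat\varepsilon)\in R$, the first equation and (12) give
$$|\hat\sigma-\hat\alpha|\le|\ell_0'(\hat\sigma)|/N\lesssim(N/D)^{a/2}.$$
By (5) and Assumption 1, it follows that $(\hat\sigma-\alpha_0)\log D\to0$. The second equation then gives
$$\hat\varepsilon\sim(\alpha_0N/D)^{1/(1-\alpha_0)}\sim\tau_*/w .$$
Uniformly on $E_M$ we have $\sigma-\hat\sigma=o(1/\log D)$ and $\varepsilon\sim\hat\varepsilon$, which proves the first two limits in (9). The third follows from (5), because $N\varepsilon^\sigma\sim N(\tau_*/w)^{\alpha_0}\sim\tau_*w/(2\alpha_0)$.

*Concentration.* Since $1/w=o(N/D)$, (9) shows that $E_M\subset R$. By (9), (13) and Taylor's formula,
$$\max\ell-\ell(\sigma,\varepsilon)\ge c'\big[N(\sigma-\hat\sigma)^2+w(\varepsilon/\hat\varepsilon-1)^2\big]\qquad\text{on }E_M .$$
The constant $c'>0$ does not depend on $M$, because the limits in (9) do not. Choose $M=K/c'$. Then $\max\ell-\ell\ge K\log D$ on the boundary of $E_M$. Concavity along rays from $(\hat\sigma,\hat\varepsilon)$ extends this bound to $R\setminus E_M$. Outside $R$, Lemma 2 gives $\max\ell-\ell>\delta N\ge K\log D$. ∎
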